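# A Second-Moment Regret Proof for Decentralized Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bayiz and Topcu showed that a decentralized explore-then-commit algorithm for finding the most influential node of a symmetric network has regret $O(n^2T^{2/3})$, where $n$ is the number of nodes and $T$ is the horizon. We give a short proof of their theorem, including its explicit constants. The proof rests on one elementary fact: the square of an expected maximum is at most the expected sum of squares. Applied to component sizes, this fact bounds the cost of exploring. Applied to estimation errors, it bounds the cost of committing. No concentration inequality or optimization over sub-optimality gaps is needed. The argument allows arbitrary tie-breaking and lowers the factor $n^2$ to $n^{3/2}$.**

***Index Terms*—influence maximization, online learning, explore-then-commit, regret analysis**

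## I. Introduction

Influence maximization asks where a spreading process should be started in order to reach as much of a network as possible. In the online version of the problem, the probabilities that govern the spread are unknown. A decision-maker activates a seed node in each of $T$ iterations, and its *regret* is the influence it loses by not always using the best seed.

Bayiz and Topcu [1] proposed a decentralized algorithm for this problem in which each node only counts its own activations. The decision-maker uses random seeds up to an exploration horizon $m$, and afterwards uses a node with the highest count. Their main result [1, Theorem 2] states that, for symmetric influence probabilities and $m=\alpha T^{2/3}$, the regret $R$ satisfies

$$\mathbb{E}[R] < c(1-c)\,\alpha\, n\,T^{2/3} + e^{-1/2}\alpha^{-1/2}\,n^2\,T^{2/3}. \tag{1}$$

Here $c=c(n)$ is the expected fraction of the $n$ nodes that lie in the largest influence set.

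Their proof bounds the probability of committing to each wrong node by Hoeffding's inequality. It then weights these probabilities by the sub-optimality gaps, sums over the nodes, and removes the gaps by maximizing $x\exp(-mx^2/(2n^2))$. A separate chain of estimates handles exploration.

In this work, we prove (1) without estimating the probability of a wrong choice. Both phases of the algorithm are handled by the same one-line lemma, and the only distributional facts we use about the counts are the mean and variance of a binomial random variable.

Section II discusses earlier proofs and the sources of our ingredients. Section III sets up the model. Section IV contains the complete proof, and Section V concludes.

## II. Related Work

Kempe, Kleinberg, and Tardos [2] formulated influence maximization for independent cascades and represented a cascade by reachability in a random graph. Borgs et al. [3, Observation 3.2] showed that influence can be estimated by running reversed cascades from uniformly random nodes. Carpentier and Valko [4] used activation counts under random seeds in an online model of one-step influence, and analyzed them with Bernstein's inequality. The algorithm of [1] uses the same kind of estimator, and identity (7) below is taken from these works.

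We know of no proof of (1) other than the one in [1]. The closest general analyses concern uniform exploration in multi-armed bandits. Bubeck, Munos, and Stoltz [5, Proposition 1 and Corollary 3] combine Hoeffding's inequality with a split into small and large gaps. The textbook treatment in [6, Section 1.2] combines Hoeffding's inequality with a union bound and a split into good and bad events, and loses a factor $(\log T)^{1/3}$. Our proof differs from these in that it uses no tail bound, and so has no threshold or confidence level to tune.

The individual ingredients are classical. Lemma 1 is the crudest of the moment bounds on an expected maximum; sharper ones are due to Arnold and Groeneveld [7], Aven [8], and Bertsimas, Natarajan, and Teo [9]. The sum of squares in (6) is the usual formula for the susceptibility of a graph [10, Eq. (1.1)]. Inequality (9) is the standard comparison of an empirical optimizer with a true one [11, Chapter 8]. Our contribution is the observation that these facts already give (1) at full strength.

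## III. Preliminaries and Problem Statement

### A. Network Model

Let $V$ be a set of $n$ nodes, and let $\mathcal{P}(i,j)\in[0,1]$ be the influence probability from $i$ to $j$, with value zero for absent edges. An *independent cascade* starts with one active seed. Each newly active node $i$ makes one attempt on each inactive node $j$, which succeeds independently with probability $\mathcal{P}(i,j)$. Active nodes stay active. As in [1], we make the following assumption.

**Assumption 1.** *$\mathcal{P}(i,j)=\mathcal{P}(j,i)$ for all $i,j\in V$.*

A cascade tests each pair $\{i,j\}$ at most once, and by Assumption 1 the direction of the test does not affect its success probability. We may therefore toss one coin per pair in advance. The successful pairs form an undirected random graph, and the cascade activates exactly the connected component of the seed.

Let $H_1,H_2,\dots$ be independent copies of this graph, one for each iteration. Write $\sigma_t(i)$ for the component of $i$ in $H_t$, and set

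$$\mathcal{I}_t(i)=|\sigma_t(i)|,\qquad \mu_i=\mathbb{E}[\mathcal{I}_t(i)],\qquad c=\frac1n\,\mathbb{E}\Big[\max_i \mathcal{I}_t(i)\Big]. \tag{2}$$

This is the definition of $c$ in [1, Appendix A].

### B. Problem Formulation

In iteration $t$, the decision-maker picks a seed $s_t$ using past observations and its own randomness, so $s_t$ is independent of $H_t$. Fix a node $s^*$ that maximizes $\mu_i$, and let $\Delta_i=\mu_{s^*}-\mu_i$ be the *sub-optimality* of node $i$. The regret is $R=\sum_{t=1}^T\big(\mathcal{I}_t(s^*)-\mathcal{I}_t(s_t)\big)$. By independence,

$$\mathbb{E}[R]=\sum_{t=1}^T\mathbb{E}[\Delta_{s_t}]. \tag{3}$$

It is thus enough to bound the expected sub-optimality of each seed.

## IV. Regret of Decentralized Influence Maximization

Algorithm 1 restates the algorithm of [1] in terms of the number $k$ of exploration iterations. For a real exploration horizon $m>0$, the text of [1] explores while $t\le m$, and its pseudocode explores while $t<m$. Both conventions give $k\le m\le k+1$, which is all we use.

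**Algorithm 1** Explore-then-commit with decentralized updates [1]

```
Set X[0,i] = 0 for every node i.
for t = 1, ..., T:
    if t ≤ k:  draw s_t uniformly from V, independently of the past.
    else:      let s_t be any node i that maximizes X[t-1,i].
    Each node i sets X[t,i] = X[t-1,i] + 1{i ∈ σ_t(s_t)}.
```

Lemma 1 is the only tool in the analysis.

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be a nonempty random list of real numbers with bounded length and entries. The length may be random, and the entries may be dependent. Then*

$$\Big(\mathbb{E}\big[\max_j Y_j\big]\Big)^2\le \mathbb{E}\Big[\sum_j Y_j^2\Big].$$

*Proof.* Let $M=\max_jY_j$. Then $(\mathbb{E}[M])^2\le\mathbb{E}[M^2]$, and $M^2$ is one of the terms of the sum. □

Theorem 2 applies the lemma once to each phase.

**Theorem 2.** *Under Assumption 1, the seeds of Algorithm 1 satisfy*

$$\mathbb{E}[\Delta_{s_t}]\le nc(1-c)\qquad\text{if } t\le k, \tag{4}$$

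$$\mathbb{E}[\Delta_{s_t}]\le \frac{n^{3/2}}{2\sqrt{k}}\qquad\text{if } t>k\ge1. \tag{5}$$

*Proof. Exploration.* Apply Lemma 1 to the sizes of the components $C$ of $H_t$. Each of the $|C|$ nodes of $C$ has influence $|C|$, so

$$(nc)^2\le\mathbb{E}\Big[\sum_C|C|^2\Big]=\sum_{i\in V}\mu_i. \tag{6}$$

A uniform seed therefore has expected influence at least $nc^2$. Since $\mu_{s^*}\le nc$, this proves (4).

*Commitment.* In each exploration iteration $u\le k$, independently of the others, node $i$ is activated with probability

$$\mathbb{P}\big(i\in\sigma_u(s_u)\big)=\mathbb{P}\big(s_u\in\sigma_u(i)\big)=\mu_i/n. \tag{7}$$

Hence $X_{k,i}$ is binomial with parameters $k$ and $\mu_i/n$, and the estimation error $Z_i=\frac nk X_{k,i}-\mu_i$ satisfies

$$\mathbb{E}[Z_i]=0,\qquad \mathbb{E}[Z_i^2]=\frac{\mu_i(n-\mu_i)}{k}\le\frac{n^2}{4k}. \tag{8}$$

After iteration $k$, the highest count rises by one in every iteration, because the seed is itself active. No count rises faster, so a node that trails at time $k$ never catches up and is never chosen. For $t>k$ we thus have $X_{k,s_t}\ge X_{k,s^*}$, which rearranges to

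$$\Delta_{s_t}\le Z_{s_t}-Z_{s^*}\le\max_iZ_i-Z_{s^*}. \tag{9}$$

The node $s^*$ is fixed, so $\mathbb{E}[Z_{s^*}]=0$. Lemma 1 and (8) now give

$$\mathbb{E}[\Delta_{s_t}]\le\mathbb{E}\big[\max_iZ_i\big]\le\sqrt{n\cdot\frac{n^2}{4k}},$$

which is (5). □

Summing over the iterations gives the theorem of Bayiz and Topcu.

**Corollary 3.** *Under Assumption 1, let $T\ge1$, $\alpha>0$, and $m=\alpha T^{2/3}$. With any tie-breaking rule, Algorithm 1 satisfies*

$$\mathbb{E}[R]\le c(1-c)\,\alpha\,n\,T^{2/3}+(2\alpha)^{-1/2}\,n^{3/2}\,T^{2/3}, \tag{10}$$

*and the strict inequality (1) holds.*

*Proof.* If $n=1$, then $R=0$ and both bounds are positive. Let $n\ge2$. Every iteration $t>k$ has $\mathbb{E}[\Delta_{s_t}]\le n^{3/2}/\sqrt{2m}$. For $k\ge1$ this follows from (5) and $m\le2k$, and for $k=0$ it follows from $\Delta_{s_t}\le n$ and $m\le1$. At most $m$ iterations explore and at most $T$ commit, so (3) and (4) give

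$$\mathbb{E}[R]\le m\,nc(1-c)+\frac{T\,n^{3/2}}{\sqrt{2m}}.$$

This is (10). It implies (1) because $n^{3/2}/\sqrt2\le n^2/2<e^{-1/2}n^2$. □

**Remark 1.** The statement of [1, Theorem 2] writes $c(n)$ as a maximum without an expectation, and the appendix of [1] makes it precise as in (2). One could instead read it as $c'=\max_i\mu_i/n$. The proof covers that reading too. Since $c'\le c$, inequality (6) bounds the cost of an exploration iteration by $nc'-nc^2\le nc'(1-c')$, and the rest is unchanged.

**Remark 2.** The proof of (4) condenses the idea of [1, Eq. (21)], namely that a uniform seed lands in the largest component with probability proportional to its size. The proof of (5) takes a different route and replaces Lemma 1 and Eqs. (22)–(23) of [1]. That argument also takes the seed to be constant after exploration, which depends on how ties are broken. Inequality (9) holds for all tied leaders at once.

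## V. Conclusion and Future Work

The regret bound of Bayiz and Topcu follows from bounding a maximum by a sum of squares twice, once for the components of the random graph and once for the errors of the activation counts. This proof is self-contained and gives a smaller second term for every $n\ge2$.

We do not claim that the dependence on $n$ is optimal. The longer exponential-tail argument of [5], carried over to this setting, replaces the right side of (5) by $O\big(n\sqrt{(\log n)/k}\big)$. Neither argument exploits the correlations between the counts of different nodes, and we leave open whether these correlations remove the logarithm.
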